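# Asymptotic Moments of Near Neighbor Distances Beyond the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_{1,k}$ be the $k$-th nearest neighbor distance of one of $M$ independent points with density $p$ on $\mathbb R^n$. The classical limit for $E[d_{1,k}^\alpha]$ involves $\int p^{1-\alpha/n}$, which often diverges. Liitiäinen found the asymptotics for the standard Gaussian density with $\alpha>n$ and $k$ fixed. We prove, for $k=o(M)$, that the moment is asymptotic to an explicit multiple of $M^{-\alpha/n}$ times the same integral restricted to $\{k\|\nabla\log p\|^n\le Mp\}$. This holds for every $\alpha>0$ when $p$ satisfies a multivariate von Mises condition, has an asymptotically homogeneous log-gradient, or vanishes like a power at a $C^1$ boundary. It also holds for asymptotically radial power tails of exponent greater than $n+\alpha$. At the critical order $\alpha=n$ we obtain the asymptotics for every log-concave density. For the Gaussian density, $\alpha>n$ and fixed $k$, we give an expansion to all orders.

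**keywords:** nearest neighbor; moments; log-concave density; regular variation; random geometry

## 1 Introduction

Let $X_1,\dots,X_M$ be independent points of $\mathbb R^n$ with density $p$, and let $d_{1,k}$ be the distance from $X_1$ to its $k$-th nearest neighbor. Our subject is $E[d_{1,k}^\alpha]$ for $\alpha>0$ and large $M$. These moments give the mean power-weighted length of nearest neighbor graphs [15] and underlie estimators of Rényi entropies [7].

For fixed $k$ and under suitable conditions, it is classical that

$$M^{\alpha/n}E[d_{1,k}^\alpha]\to V_n^{-\alpha/n}\frac{\Gamma(k+\alpha/n)}{\Gamma(k)}\int p^{1-\alpha/n}dx, \tag{1}$$

where $V_n$ is the volume of the unit ball. The integral is infinite whenever $\alpha\ge n$ and $\{p>0\}$ has infinite volume. It can also diverge because $p$ vanishes at a boundary or has a heavy tail. Liitiäinen [8] solved one divergent case, the standard Gaussian density with $\alpha>n$. He left open the order $\alpha=n$, the rate of convergence and the extension to other densities, and asked whether boundaries and unbounded supports could be treated together.

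We address each of these questions. For four classes of densities, defined in Section 2, and for $k=o(M)$, we show that

$$E[d_{1,k}^\alpha]\sim C\,M^{-\alpha/n}\int_{\{k\|\nabla\log p\|^n\le Mp\}}p^{1-\alpha/n}dx \tag{2}$$

with an explicit $C$. The domain of integration is the set where the density changes by a bounded factor across a typical neighbor ball. The two light-tailed classes require no symmetry and include all finite Gaussian mixtures. Within them, $C$ depends only on $n$, $k$ and $\alpha$. We also settle $\alpha=n$ for all log-concave densities, and find the rate of convergence in the Gaussian theorem of [8].

## 2 Definitions

We write $B(x,r)$ for the closed Euclidean ball, $\lambda$ for Lebesgue measure and $z^{(1)}$ for the first coordinate of $z$. The first basis vector is $e_1$, and $du$ is surface measure on the unit sphere $\mathbb S$ (counting measure if $n=1$). Throughout,

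$$a=\alpha/n.$$

Positive constants $c,c_i$ may change from line to line. They may depend on $p,n,\alpha$, but not on $x,w$ or $M$.

For $0<w<1$ put

$$\omega_x(r)=\int_{B(x,r)}p,\qquad r_x(w)=\inf\{r:\omega_x(r)\ge w\},\qquad J(w)=\int p(x)\,r_x(w)^\alpha dx. \tag{3}$$

Then $\omega_x(r_x(w))=w$, and $x\mapsto r_x(w)$ is 1-Lipschitz.

Let $\Omega=\{p>0\}$, $U=-\log p$ and $K_t=\{U\le t\}$. In each class below, $\Omega$ is open, $U$ is locally Lipschitz on $\Omega$, and every $K_t$ is compact. The *tail* is the set $\Omega\setminus K_{t_0}$ for a sufficiently large $t_0$. Limits in $x$ are taken as $U(x)\to\infty$, and gradients are evaluated where they exist.

**Class A (von Mises tails).** In the tail, $U$ is $C^2$, $\nabla U\neq0$, and $\|\nabla^2U\|/\|\nabla U\|^2\to0$.

**Class B (asymptotically homogeneous tails).** Here $\Omega=\mathbb R^n$, and for some $\beta>0$, in the tail,

$$x\cdot\nabla U(x)\ge c\|x\|^\beta,\qquad \|\nabla U(x)\|\le c^{-1}\|x\|^{\beta-1}.$$

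Moreover, for almost every $u\in\mathbb S$, the vector $\|x\|^{1-\beta}\nabla U(x)$ has a limit $g(u)$ as $\|x\|\to\infty$ and $x/\|x\|\to u$. We set $h(u)=u\cdot g(u)/\beta$.

**Class C (power decay at a boundary).** Here $p=q_+^\gamma$ with $\gamma>0$ and $q\in C^1(\mathbb R^n)$. The set $\Omega$ is bounded, and $\nabla q\ne0$ on $\partial\Omega$.

**Class D (power tails).** Here $\Omega=\mathbb R^n$, $U$ is $C^1$ in the tail, and $\|x\|\nabla U(x)-\gamma x/\|x\|\to0$ for some $\gamma>n+\alpha$.

Up to an additive constant, examples of $U$ in class A are $(1+\|x\|^2)^{\beta/2}$, $\log^2(2+\|x\|^2)$, anisotropic sums $\sum_i(x^{(i)})^{2j_i}$ with integers $j_i\ge1$, and $(1-\|x\|^2)^{-1}$ on the open unit ball. Lemma 12 gives examples in class B. Class D contains the spherical Student densities with more than $\alpha$ degrees of freedom.

Each class has an index $\theta$ and a profile $\phi$:

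| Class | $\theta$ | $\phi(z)$ | $\theta<a$ exactly when |
|---|---|---|---|
| A, B | $1$ | $e^{z^{(1)}}$ | $\alpha>n$ |
| C | $(\gamma+\alpha+1)/(\gamma+n)$ | $(1+z^{(1)}/\gamma)_+^\gamma$ | $\alpha>n(1+1/\gamma)$ |
| D | $1-\alpha/(\gamma-n)$ | $\lVert e_1+z/\gamma\rVert^{-\gamma}$ | $\alpha>n(1-n/\gamma)$ |

Define

$$f(t)=\int_{B(0,t)}\phi(z)\,dz,\qquad I=\alpha\int_0^\infty t^{\alpha-1}f(t)^{-\theta}dt.$$

In class D, $f(t)=\infty$ for $t\ge\gamma$. In all classes, $f(t)\sim V_nt^n$ at zero, and $f$ is an increasing homeomorphism from $\{f<\infty\}$ onto $[0,\infty)$. The integral $I$ is finite when $\theta<a$. Finally, let

$$H(w)=\int_{\{x\in\Omega:\ w\|\nabla U(x)\|^n\le p(x)\}}p(x)^{1-a}dx. \tag{4}$$

## 3 Main Results and Previous Work

The limit (1) goes back to [4, 15]. We quote it in the form established by Penrose and Yukich [12], who corrected the moment condition of earlier statements.

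**Theorem 1 ([12]).** *Fix $k$. The limit (1) holds if $0<\alpha<n$, the integral in (1) is finite, and $E\|X_1\|^r<\infty$ for some $r>\alpha n/(n-\alpha)$. It holds for all $\alpha>0$ if the support is a finite union of bounded convex sets with nonempty interior, on which $p$ is bounded away from zero and infinity.*

The same paper shows that the left side of (1) can be unbounded when the moment condition fails. A boundary correction to (1) is derived in [9], and expansions for logarithmic moments under integrability conditions are given in [3]. In one dimension the problem is related to sums of functions of spacings [6].

Tails also govern the longest nearest neighbor edge [5, 11] and the geometric counts studied by Owada and Adler [10]. Those works assume spherical symmetry and concern other functionals. The closest result to ours is the following, where $f$ and $I$ are those of class A.

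**Theorem 2 (Liitiäinen [8]).** *For the standard Gaussian density, $\alpha>n$ and fixed $k$,*

$$M(\log M)^{\alpha/2+1-n}E[d_{1,k}^\alpha]\to\frac{2^{n-\alpha/2-1}nV_n}{(k-1)!}\int_0^\infty\!\!\int_0^\infty\omega^{k-1}e^{-\omega}f^{-1}(\omega/y)^\alpha\,d\omega\,dy.$$

Since $\int_0^\infty f^{-1}(\omega/y)^\alpha dy=\omega I$, the double integral equals $k!\,I$. Our main result is the precise form of (2).

**Theorem 3.** *Let $\alpha>0$, let $p$ belong to one of the classes A–D, and let $1\le k=o(M)$. Put $\tau=\min(\theta,a)$ and*

$$\kappa=\begin{cases}V_n^{-a},&a\le\theta,\\ (a/\theta-1)\,I,&a>\theta.\end{cases}$$

*Then, as $M\to\infty$,*

$$E[d_{1,k}^\alpha]\sim\kappa\,\frac{\Gamma(k+\tau)}{\Gamma(k)\,k^\tau}\Big(\frac kM\Big)^{a}H\Big(\frac kM\Big). \tag{5}$$

If $\int p^{1-a}<\infty$ and $k$ is fixed, (5) reduces to (1). In class C, the moment is of order $(k/M)^\theta$ when $a>\theta$, and of order $(k/M)^a\log(M/k)$ when $a=\theta$; see (13). In class B the formula becomes the following.

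**Corollary 1.** *Let $p$ be in class B, let $k=o(M)$, and put $\Theta_\alpha=\int_{\mathbb S}\|g\|^{n-\alpha}h^{\alpha-n-\alpha/\beta}du$. Then*

$$E[d_{1,k}^\alpha]\sim\frac{I\,\Theta_\alpha}{\beta}\,\frac kM\Big(\log\frac Mk\Big)^{n-1-\alpha+\alpha/\beta}\quad(\alpha>n),\qquad E[d_{1,k}^n]\sim\frac{\Theta_n}{nV_n}\,\frac kM\Big(\log\frac Mk\Big)^{n/\beta}.$$

The standard Gaussian has $\beta=2$ and $g(u)=u$. This recovers Theorem 2 and adds $E[d_{1,k}^n]\sim(k/M)(2\log(M/k))^{n/2}$.

At the critical order, log-concavity alone suffices. The support may be bounded or unbounded, and no smoothness is required.

**Theorem 4.** *For every log-concave density on $\mathbb R^n$ and $1\le k=o(M)$,*

$$E[d_{1,k}^n]\sim\frac{k}{MV_n}\,\lambda\{p\ge k/M\}.$$

For the Gaussian expansion, let $Q(v)=e^{-v}\sum_{i<k}v^i/i!$ and

$$\Lambda(\delta,s,t)=\int_{B(se_1,t)}e^{-z^{(1)}-\delta\|z\|^2/2}dz,\qquad F(\delta,s,t)=(1+\delta s)^{n-1}e^{-s-\delta s^2/2}\,Q(\Lambda(\delta,s,t)). \tag{6}$$

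**Theorem 5.** *Let $p$ be standard Gaussian, $\alpha>n$ and $k$ fixed. Define $R>0$ by $Me^{-R^2/2}=(2\pi)^{n/2}R^n$. For every $j\ge1$,*

$$E[d_{1,k}^\alpha]=\frac{nV_nR^{2n-2-\alpha}}{M}\Big(\sum_{i=0}^{j-1}\frac{\kappa_i}{R^{2i}}+O(R^{-2j})\Big),\qquad \kappa_i=\frac\alpha{i!}\int_0^\infty\!\!\int_{\mathbb R}t^{\alpha-1}\partial_\delta^iF(0,s,t)\,ds\,dt.$$

*The integrals converge absolutely, and $\kappa_0=kI$. In particular, the left side in Theorem 2 divided by its limit equals*

$$1+\frac{n(\alpha+2-2n)}4\,\frac{\log\log M}{\log M}+O\Big(\frac1{\log M}\Big).$$

For $\alpha>n$ we do not treat every log-concave density. No single constant in (2) could serve them all, since the Gaussian and the log-concave members of class C already depend differently on $k$.

## 4 Outline of the Proof

We take three ideas from [8]: expressing the distance through the small ball probability, linearizing $U$ on a neighbor ball, and splitting the space according to the size of the density. Our proof replaces the explicit Gaussian calculations there by regular variation.

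The first step reduces the moment to the deterministic quantity $J(k/M)$. To analyze $J$, set $\ell=1/\|\nabla U\|$ in the tail and $\ell=1$ on $K_{t_0}$, and define

$$m=p\ell^n,\qquad \nu(dx)=p\ell^\alpha dx,\qquad N(s)=\nu\{m<s\}.$$

Thus $\ell$ is the length over which the density changes, and $m$ measures the probability of a ball of that size. Both $m$ and $p/\|\nabla U\|^n$ are bounded below on each $K_t$. Hence $H(w)=\int_{\{m\ge w\}}m^{-a}d\nu$ for small $w$.

We verify four properties in each class.

**(P1)** The measure $\nu$ is finite, and $N$ is positive and regularly varying at zero with index $\theta$.

**(P2)** Let $f(T)<\infty$ and $\eta>0$. Let $Z=Z(T,\eta)$ be the set of $x$ such that, for some $t\in(0,T]$,

$$\Big|\frac{\omega_x(t\ell(x))}{m(x)f(t)}-1\Big|>\eta.$$

Then $\nu(Z\cap\{m<s\})=o(N(s))$ as $s\to0$.

**(P3)** There are $w_0>0$ and $b\in(0,1/n]$ with $b\alpha<\theta$ such that, for $w\le w_0$ and almost every $x\in\Omega$,

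$$r_x(w)\le c\,\ell(x)\min(y^{1/n},y^b),\qquad y=w/m(x).$$

Also $f^{-1}(y)\le c\min(y^{1/n},y^b)$ for all $y>0$.

**(P4)** $E\|X_1\|^{\alpha'}<\infty$ for some $\alpha'>\alpha$.

Property (P1) plays the role of the asymptotic uniformity of the rescaled density in [8]. Properties (P2) and (P3) let us replace $r_x(w)$ by $\ell f^{-1}(w/m)$ inside $J$. Karamata's theorem then compares the result with $H$.

Two observations will be used in all classes. First, $p$ is bounded below on a neighborhood of $K_{t_0}$, so $r_x(w)\le cw^{1/n}$ on $K_{t_0}$ for small $w$. Thus (P3) needs checking only in the tail. Second, suppose that along some family of points $x$ there are orthogonal matrices $O_x$ with

$$\sup_{\|z\|\le T}\Big|\frac{p(x+\ell(x)O_xz)}{p(x)}-\phi(z)\Big|\to0. \tag{7}$$

Since $f(t)\ge c(T)t^n$ on $(0,T]$, these points eventually lie outside $Z$. In particular, (P2) holds if (7) holds as $U(x)\to\infty$.

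## 5 Auxiliary Results

The first lemma is known [4, 8].

**Lemma 1.** *The variable $W=\omega_{X_1}(d_{1,k})$ is independent of $X_1$ and has the Beta$(k,M-k)$ law. Moreover, $d_{1,k}=r_{X_1}(W)$ almost surely.*

*Proof.* Given $X_1=x$, the distances $\|X_j-x\|$ have the continuous distribution function $\omega_x$ and the quantile function $r_x$. Thus $W$ is the $k$-th order statistic of $M-1$ independent uniform variables. □

A positive measurable function $N$ is regularly varying at zero with index $\theta$ if $N(yw)/N(w)\to y^\theta$ as $w\to0$, for each $y>0$. We use the following facts from [2, Section 1.5].

**Lemma 2.** *Let $N$ be regularly varying at zero with index $\theta>0$.*

(a) *The convergence is uniform for $y$ in compact subsets of $(0,\infty)$.*

(b) *(Potter.) For $\delta>0$ there is $w_1$ such that $N(yw)\le c\max(y^{\theta-\delta},y^{\theta+\delta})N(w)$ whenever $w,yw\le w_1$. If $N$ is bounded on $(0,\infty)$, the restriction on $yw$ can be dropped.*

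(c) *(Karamata.) Suppose $N$ is bounded and put $G(w)=aw^a\int_w^\infty s^{-a-1}N(s)ds$. If $\theta>a$, then $w^{-a}G(w)$ stays bounded as $w\to0$. If $\theta\le a$, then $G$ is regularly varying with index $\theta$ and $N(w)/G(w)\to1-\theta/a$.*

The next lemma removes the randomness from the problem.

**Lemma 3.** *Let $p$ be any density satisfying (P4) for which $J$ is regularly varying at zero with index $\tau>0$. If $k=o(M)$, then*

$$E[d_{1,k}^\alpha]\sim\frac{\Gamma(k+\tau)}{\Gamma(k)k^\tau}J(k/M).$$

*Proof.* Put $Y=MW/k$. For fixed $s>-1$, the Beta moments give

$$E[Y^s]=\frac{\Gamma(k+s)}{\Gamma(k)k^s}(1+o(1)),$$

which is bounded above and below uniformly in $k$. In particular, $Y$ and $1/Y$ are tight.

At least $M-k$ sample points lie at distance $d_{1,k}$ or more from $X_1$. Therefore, for $s>0$,

$$d_{1,k}^s\le\frac1{M-k}\sum_{j\ge2}\|X_j-X_1\|^s. \tag{8}$$

Thus $E[d_{1,k}^{\alpha'}]$ is bounded. By the inequalities of Hölder and Markov, for every fixed $w_1>0$ and every $s>0$,

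$$E[d_{1,k}^\alpha;\,W>w_1]=O((k/M)^s). \tag{9}$$

For $s>\tau$ this is $o(J(k/M))$.

By Lemma 1, the remaining part is $E[J(W);W\le w_1]$. Lemma 2(a) and tightness show that $J(W)J(k/M)^{-1}\mathbf 1(W\le w_1)-Y^\tau\to0$ in probability. For small $w_1$, Lemma 2(b) bounds this difference in absolute value by $c(1+Y^{2\tau})$, which is uniformly integrable. Taking expectations completes the proof. □

## 6 Regions $S_1$, $S_2$ and $S_3$

In this section we assume (P1)–(P3) and write $y=w/m(x)$. For small $w$, Fubini's theorem gives

$$G(w):=\int\min(1,y^a)\,d\nu=w^aH(w)+N(w)=aw^a\int_w^\infty s^{-a-1}N(s)\,ds. \tag{10}$$

Until Lemma 7 we also assume $\int p^{1-a}=\infty$. Then $H(w)\to\infty$, so Lemma 2(c) gives $\theta\le a$ and

$$N(w)/G(w)\to1-\theta/a,\qquad w^aH(w)/G(w)\to\theta/a. \tag{11}$$

Since $J(w)=\int(r_x(w)/\ell)^\alpha d\nu$, we need to bound the integral of

$$\Delta(x)=\big|(r_x(w)/\ell(x))^\alpha-f^{-1}(y)^\alpha\big|.$$

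Fix $0<\epsilon<1$. Take $T=f^{-1}(2/\epsilon)$ and $Z=Z(T,\eta)$ with $\eta<1/2$, and divide $\Omega$ into

$$S_1=\{m\ge\epsilon w\}\setminus Z,\qquad S_2=\{m\ge\epsilon w\}\cap Z,\qquad S_3=\{m<\epsilon w\}.$$

**Lemma 4.** *If $\eta$ is small enough in terms of $\epsilon$, then $\int_{S_1}\Delta\,d\nu\le\epsilon G(w)$.*

*Proof.* On $S_1$ we have $y\le1/\epsilon$, and the definition of $Z$ gives

$$f^{-1}\Big(\frac y{1+\eta}\Big)\le\frac{r_x(w)}{\ell(x)}\le f^{-1}\Big(\frac y{1-\eta}\Big).$$

The function $f^{-1}(y)^\alpha/y^a$ extends continuously to $[0,2/\epsilon]$. For small $\eta$ it follows that $\Delta\le\epsilon^{1+a}y^a\le\epsilon\min(1,y^a)$. □

**Lemma 5.** *For fixed $\epsilon$ and $\eta$, $\int_{S_2}\Delta\,d\nu=o(G(w))$.*

*Proof.* By (P3), $\Delta\le cy^a\le c\epsilon^{-a}\min(1,y^a)$ on $S_2$. As in (10),

$$\int_Z\min(1,y^a)\,d\nu=aw^a\int_w^\infty s^{-a-1}\nu(Z\cap\{m<s\})\,ds.$$

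This is $o(G(w))$ by (P2), because $w^{-a}G(w)\to\infty$. □

**Lemma 6.** *For every fixed $\epsilon>0$, including $\epsilon\ge1$,*

$$\limsup_{w\to0}\frac1{N(w)}\int_{\{m<\epsilon w\}}y^{b\alpha}d\nu\le c\,\epsilon^{\theta-b\alpha},$$

*where $c$ does not depend on $\epsilon$.*

*Proof.* A dyadic decomposition bounds the integral by $\sum_{j\ge0}(2^{j+1}/\epsilon)^{b\alpha}N(2^{-j}\epsilon w)$. By Lemma 2(b) with $\delta<\theta-b\alpha$, this is at most $c\epsilon^{-b\alpha}N(\epsilon w)$ for small $w$. Finally, $N(\epsilon w)\sim\epsilon^\theta N(w)$. □

We now combine the regions and drop the assumption of divergence.

**Lemma 7.** *Under (P1)–(P3), $J(w)\sim\kappa w^aH(w)$, and $J$ is regularly varying with index $\tau$. If $\theta<a$, then also $J(w)\sim I\,N(w)$.*

*Proof.* Suppose first that $\int p^{1-a}<\infty$. Then $N(s)\le s^a\int p^{1-a}$, so $\theta\ge a$. By continuity of $p$ on $\Omega$, we have $w^{-a}p\,r_x(w)^\alpha\to V_n^{-a}p^{1-a}$. Property (P3) supplies the dominating function $cp^{1-a}$. Since $H(w)\to\int p^{1-a}$, the claim follows.

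Suppose now that the integral diverges. On $S_3$, (P3) gives $\Delta\le cy^{b\alpha}$. Apply Lemmas 4–6, use $N\le G$, and let $\epsilon\to0$ after $w\to0$. We obtain

$$J(w)=J_0(w)+o(G(w)),\qquad J_0(w)=\int f^{-1}(y)^\alpha d\nu.$$

If $\theta<a$, write

$$J_0(w)=\alpha\int_0^\infty t^{\alpha-1}N(w/f(t))\,dt.$$

By (P3), $f(t)\ge c\max(t^n,t^{1/b})$. Choose $\delta$ with $b\alpha<\theta-\delta<\theta+\delta<a$. Lemma 2(b) then justifies dominated convergence, and $J_0(w)\sim I\,N(w)$. By (11), $N(w)\sim(a/\theta-1)w^aH(w)$.

If $\theta=a$, then $N=o(G)$. For any fixed $\epsilon_1$, Lemma 6 shows that $\{m<\epsilon_1w\}$ contributes $o(G)$ to both $J_0$ and $G$. On the complement, $f^{-1}(y)^\alpha/y^a$ is arbitrarily close to $V_n^{-a}$ when $\epsilon_1$ is large. Hence $J_0\sim V_n^{-a}G\sim V_n^{-a}w^aH$.

In both cases $J$ is asymptotic to a positive multiple of $G$, which has index $\theta=\tau$. □

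## 7 Classes A and B

We obtain the bound (P3) by moving from $x$ toward higher density in steps. Put $\zeta=1/(2n+2\alpha)$.

**Lemma 8.** *Let $\bar\ell$ be positive and continuous on $\{U>t_0-2\}$, with $\bar\ell\asymp\ell$ almost everywhere in the tail. Suppose that each $x$ with $U(x)>t_0-1$ has the following properties:*

(i) *$|U(z)-U(x)|\le c$ for $z\in B(x,\bar\ell(x))$;*

(ii) *some $x'$ satisfies $U(x')=U(x)-1$, $\|x'-x\|\le c\bar\ell(x)$ and $|\log(\bar\ell(x')/\bar\ell(x))|\le\zeta$.*

*Then $\nu$ is finite, $m\to0$, and (P3) and (P4) hold with $\theta=1$ and $\phi(z)=e^{z^{(1)}}$.*

*Proof.* Starting from $x_0=x$ in the tail, iterate (ii) until the chain $x_0,x_1,\dots$ enters the compact set $\{t_0-1\le U\le t_0\}$. This takes at most $U(x)+c$ steps. Summing the step lengths gives $\|x\|+\bar\ell(x)\le ce^{\zeta U(x)}$. Consequently

$$p\le c(1+\|x\|)^{-2n-2\alpha},\qquad p\ell^\alpha\le cp^{1-\alpha\zeta},\qquad m\le cp^{1-n\zeta}.$$

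These bounds give (P4), the finiteness of $\nu$, and $m\to0$.

Put $\bar m=p\bar\ell^n$ and $b=\zeta/(1-n\zeta)=1/(n+2\alpha)$. By (i), $\omega_x(t\bar\ell(x))\ge c_1\bar m(x)t^n$ for $t\le1$. This proves the bound on $r_x(w)$ when $w\le c_1\bar m(x)$.

Otherwise, let $j\ge1$ be the first index with $c_1\bar m(x_j)\ge w$. It exists if $w_0$ is small, since $\bar m$ is bounded below where the chain ends. Each step multiplies $\bar m$ by at least $e^{1-n\zeta}$, so $e^{\zeta j}\le c(w/\bar m(x))^b$. Hence

$$r_x(w)\le\|x-x_j\|+\bar\ell(x_j)\le c\bar\ell(x)e^{\zeta j}\le c\ell(x)(w/m(x))^b,$$

which is the required bound in this range. The bound on $f^{-1}$ holds because $f$ grows exponentially. □

Regular variation will follow from a change of variables.

**Lemma 9.** *Suppose that $\nu$ is finite and $m\to0$. Suppose that for each $\sigma>0$ there is a diffeomorphism $\Phi$ between two open subsets of $\Omega$ with compact complements in $\Omega$, such that $U(\Phi(x))\to\infty$ exactly when $U(x)\to\infty$, and*

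$$\frac{m(\Phi(x))}{m(x)}\to e^{-\sigma},\qquad\frac{(p\ell^\alpha)(\Phi(x))}{(p\ell^\alpha)(x)}\,|\det D\Phi(x)|\to e^{-\theta\sigma}.$$

*Then (P1) holds.*

*Proof.* Since $m\to0$, the function $N$ is positive. As $s\to0$, the sets $\{m<s\}$ leave every $K_t$. Thus, for $\delta>0$ and small $s$,

$$\{m<e^{-\sigma-\delta}s\}\subset\Phi(\{m<s\})\subset\{m<e^{-\sigma+\delta}s\}.$$

The middle set has $\nu$-measure $(e^{-\theta\sigma}+o(1))N(s)$. Apply this with $\sigma\pm\delta$ in place of $\sigma$ and let $\delta\to0$. We get $N(e^{-\sigma}s)/N(s)\to e^{-\theta\sigma}$. □

The condition defining class A is a multivariate form of the von Mises condition of extreme value theory [13]. Its radial version is used in [10].

**Lemma 10.** *Class A satisfies (P1)–(P4).*

*Proof.* Fix $T$. For $u\in\mathbb S$, put $\xi(s)=\ell(x)\nabla U(x+s\ell(x)u)$, so that $\|\xi(0)\|=1$. As long as $s\le T$ and $\|\xi\|\le2$, the value of $U$ along the segment stays within $2T$ of $U(x)$. The segment therefore remains in a compact subset of the tail, and $\|\xi'\|\le o(1)\|\xi\|^2$ there. By continuation, $\xi(s)=\xi(0)+o(1)$ on all of $[0,T]$, uniformly in $u$. Hence

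$$U(x+\ell(x)z)-U(x)=\ell(x)\nabla U(x)\cdot z+o(1)$$

uniformly for $\|z\|\le T$. This gives (7), and so (P2). It also gives condition (i) of Lemma 8 with $\bar\ell=1/\|\nabla U\|$.

Let $\Phi_\sigma$ be the flow of the vector field $v=\nabla U/\|\nabla U\|^2$. Along the flow, $U$ increases at unit speed. Since the sets $K_t$ are compact, $\Phi_\sigma$ is a diffeomorphism from $\{U>t_0\}$ onto $\{U>t_0+\sigma\}$. We have $\|v\|=\ell$ and

$$\|Dv\|\le3\|\nabla^2U\|/\|\nabla U\|^2\to0.$$

Along a trajectory, $\log\ell$ changes at rate at most $\|Dv\|$, and the logarithm of the Jacobian changes at rate $\operatorname{div}v$. Thus $\ell\circ\Phi_\sigma/\ell\to1$ and $\det D\Phi_\sigma\to1$.

For large $t_0$, the point $x'=\Phi_{-1}(x)$ satisfies condition (ii) of Lemma 8. Lemmas 8 and 9 now give the remaining properties. □

**Lemma 11.** *Class B satisfies (P1)–(P4). With $L=\log(1/s)$,*

$$N(s)\sim\beta^{-1}\Theta_\alpha\,s\,L^{n-1-\alpha+\alpha/\beta}. \tag{12}$$

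*Proof.* In the tail, $U(\rho u)$ increases in $\rho$ at a rate comparable to $\rho^{\beta-1}$. This holds on almost every ray by Fubini's theorem, and in integrated form on every ray by continuity. Hence $U\asymp\|x\|^\beta$ and $\ell\asymp U^{1/\beta-1}=o(\|x\|)$. Lemma 8 applies with $\bar\ell=U^{1/\beta-1}$: the gradient bound gives (i), and for (ii) we take $x'$ on the ray through $x$.

Use the coordinates $u\in\mathbb S$ and $t=U(\rho u)$. Put $\ell_0=L^{1/\beta-1}$ and substitute $t=L+n\log\ell_0+z$. Then $m/s=e^{-z}(\ell/\ell_0)^n$, and

$$\frac{N(s)}{s\,\ell_0^{\alpha-n}L^{n/\beta-1}}=\int_{\mathbb S}\int e^{-z}\Big(\frac\ell{\ell_0}\Big)^\alpha\frac{\rho^{n-1}L^{1-n/\beta}}{\partial_\rho U}\,\mathbf 1\big(e^{-z}(\ell/\ell_0)^n<1\big)\,dz\,du.$$

Since $m\asymp e^{-t}t^{n(1/\beta-1)}$, the indicator vanishes unless $z\ge-c$. In that range the integrand is at most $ce^{-z}(1+|z|)^c$.

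Along any sequence $s\to0$, for almost every $(u,z)$,

$$\rho\sim(L/h)^{1/\beta},\qquad\partial_\rho U\sim\beta L/\rho,\qquad\ell/\ell_0\to\ell_*:=h^{1-1/\beta}/\|g\|.$$

By dominated convergence, the double integral tends to

$$\beta^{-1}\int_{\mathbb S}\ell_*^{\alpha-n}h^{-n/\beta}du=\beta^{-1}\Theta_\alpha.$$

This proves (12), and hence (P1).

Finally, let $g(u)$ exist and let $x=\rho u$ with $\rho\to\infty$. The ball $B(x,T\ell(x))$ has radius $o(\rho)$. Therefore $\ell(x)(\nabla U-\nabla U(x))\to0$ uniformly on it, and (7) holds along the ray. Inserting the indicator of $Z$ into the double integral thus makes its limit zero, which is (P2). □

**Lemma 12.** *Class B contains:*

(a) *every finite mixture of nondegenerate Gaussian densities;*

(b) *every positive log-concave density such that, for some $\beta>0$, $\rho^{-\beta}U(\rho x)$ has a finite positive limit as $\rho\to\infty$ for each $x\ne0$.*

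*Case (b) includes every log-concave density bounded below by $c_1e^{-c_2\|x\|}$.*

*Proof.* (a) Let the components have means $\mu_j$ and inverse covariances $P_j$. Then $\nabla U(x)$ is a convex combination of the vectors $P_j(x-\mu_j)$, which gives the two bounds with $\beta=2$. For almost every $u$, a single matrix $P$ among the distinct $P_j$ minimizes $u\cdot P_ju$. The weights of components with $P_j\ne P$ tend to zero as $x$ goes to infinity with direction tending to $u$. Hence $g(u)=Pu$.

(b) The convex functions $\rho^{-\beta}U(\rho\,\cdot)$ converge to a finite homogeneous convex function. The convergence is locally uniform [14, Theorem 10.8], so $U\asymp\|x\|^\beta$ in the tail. Convexity gives

$$x\cdot\nabla U(x)\ge U(x)-U(0),\qquad\|x\|\,\|\nabla U(x)\|\le\max_{B(0,2\|x\|)}U-U(x),$$

and these imply the two bounds. If finite convex functions converge pointwise, their gradients at points $x_i\to u$ converge to the gradient of the limit at $u$, provided that gradient exists [14, Theorem 24.5]. By homogeneity and almost everywhere differentiability, it exists for almost every $u\in\mathbb S$.

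For the last assertion, $(U(\rho x)-U(0))/\rho$ is nondecreasing in $\rho$ and bounded above. Its limit is positive for $x\neq0$, because the level sets of a log-concave density are bounded. □

## 8 Classes C and D

**Lemma 13.** *Class C satisfies (P1)–(P4). With $dA$ denoting surface measure on $\partial\Omega$,*

$$N(s)\sim\frac{s^\theta}{\gamma+\alpha+1}\int_{\partial\Omega}\frac{(\gamma\|\nabla q\|)^{n\theta-\alpha}}{\|\nabla q\|}\,dA. \tag{13}$$

*Proof.* In the tail, $\ell=q/(\gamma\|\nabla q\|)\asymp q$. Property (P4) and the finiteness of $\nu$ are immediate. Put $u=\nabla q(x)/\|\nabla q(x)\|$. Uniform continuity of $\nabla q$ near $\overline\Omega$ gives

$$q(x+\ell z)/q(x)=1+u\cdot z/\gamma+o(1)$$

uniformly for $\|z\|\le T$. This implies (7) and (P2).

For the same reason there is $r_0>0$ such that $q\ge q(x)+cr$ on $B(x+ru/2,r/4)$ whenever $r\le r_0$. Hence $\omega_x(r)\ge cr^n(q(x)+r)^\gamma$ for $r\le r_0$. Choose $w_0$ so small that $r_x(w_0)\le r_0$ throughout the tail. For $w\le w_0$ and $t=r_x(w)/\ell$ we obtain

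$$w\ge c\,m(x)\max(t^n,t^{n+\gamma}).$$

Also $f(t)\ge c\max(t^n,t^{n+\gamma})$. Thus (P3) holds with $b=1/(n+\gamma)$.

Cover $\partial\Omega$ by finitely many charts in which $q$ is a coordinate, and take a partition of unity. In each chart the Jacobian is continuous, and at $q=0$ the volume element is $dq\,dA/\|\nabla q\|$. The density of $\nu$ is $q^{\gamma+\alpha}(\gamma\|\nabla q\|)^{-\alpha}$, and $m<s$ means $q^{\gamma+n}<s(\gamma\|\nabla q\|)^n$. Rescaling $q$ by $s^{1/(\gamma+n)}$ and applying dominated convergence gives (13), and hence (P1). □

**Lemma 14.** *Class D satisfies (P1)–(P4).*

*Proof.* Integrating the gradient condition gives $p=\|x\|^{-\gamma+o(1)}$, while $\ell\sim\|x\|/\gamma$. Since $\gamma>n+\alpha$, the measure $\nu$ is finite, $m\to0$, and (P4) holds.

The gradient condition also gives $p(z)/p(x)\sim(\|z\|/\|x\|)^{-\gamma}$. This holds uniformly for $z\in B(x,(1-\delta)\|x\|)$ with $\delta>0$ fixed, and also when $z$ is a fixed positive multiple of $x$. The first statement yields (7) for $T<\gamma$, and so (P2). The second lets us apply Lemma 9 with $\Phi(x)=e^{\sigma/(\gamma-n)}x$, which yields (P1).

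In the tail, $\omega_x(t\ell)\ge c\,m(x)t^n$ for $t\le1$. For $w\le\omega_0(1)$ we also have $r_x(w)\le\|x\|+1\le c\ell(x)$. Therefore $r_x(w)\le c\ell\min(y^{1/n},1)$. Since $f^{-1}<\gamma$, property (P3) holds for every sufficiently small $b>0$. □

## 9 Proof of Theorem 3

By Lemmas 10, 11, 13 and 14, all four classes satisfy (P1)–(P4). Lemma 7 shows that $J(w)\sim\kappa w^aH(w)$ and that $J$ is regularly varying with index $\tau$. Lemma 3 gives (5). □

For Corollary 1 we have $\tau=1$, so $E[d_{1,k}^\alpha]\sim J(k/M)$. If $\alpha>n$, combine $J\sim IN$ with (12). If $\alpha=n$, then $J\sim G/V_n$. Substituting (12) into (10) gives $G(w)\sim n^{-1}\Theta_nw\log^{n/\beta}(1/w)$. □

## 10 Proof of Theorem 4

Here $\alpha=n$ and $U$ is convex, possibly taking the value $+\infty$. After a translation, $U\le c_0$ on $B(0,\rho)$ for some $c_0\ge1$ and $\rho>0$. Convexity gives

$$\frac{s-c_0}{t-c_0}K_t\subset K_s\qquad(c_0<s\le t). \tag{14}$$

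Each $K_s$ with $s>c_0$ is convex, contains a ball and has finite volume, so it is bounded. By (14), $K_t\subset B(0,ct)$ for large $t$. In particular, $U$ is bounded below and (P4) holds.

Put $L=\log(1/w)$, $K=K_L$ and $r_x=r_x(w)$. We shall prove that $J(w)\sim w\lambda(K)/V_n$. By (14), $\lambda(K)$ is slowly varying in $w$, so Lemma 3 with $\tau=1$ will finish the proof.

Let $L_\pm=L\pm(2n+1)\log L$. By (14), $K_{L_+}\subset(1+\eta)K_{L_-}$ with $\eta=O(L^{-1}\log L)$. Fix $0<\epsilon<1/4$.

*1. The inner region.* If $x\in(1-\epsilon)K$, then $U(x)\le(1-\epsilon)L+c_0$ and $B(x,\epsilon\rho)\subset K$. The convex function $U$ is therefore $c(\epsilon)L$-Lipschitz on $B(x,\epsilon\rho/2)$. Since $(w/p(x))^{1/n}\le cw^{\epsilon/n}=o(1/L)$, we get $p(x)r_x^n\sim w/V_n$ uniformly. The contribution of this region to $J$ is

$$(1-\epsilon)^n(1+o(1))\,w\lambda(K)/V_n.$$

*2. The outer region.* Outside $K_{L_+}$ we have $r_x\le\|x\|+\rho\le cU(x)$. The contribution is at most

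$$c\sum_{j\ge0}e^{-L_+-j}(L_++j+1)^{2n}=O(w/L)=o(w\lambda(K)).$$

*3. The intermediate region.* Let $S=K_{L_+}\setminus(1-\epsilon)K$. We need two estimates.

For $x\in K_{L_-}$, the ball $B((1-L^{-2})x,L^{-2}\rho)$ lies in $K_{L_-}$. Its probability is at least $cLw$, which exceeds $w$ for large $L$. Hence $r_x\le c/L$. By the Lipschitz property, for all $x$,

$$r_x\le\operatorname{dist}(x,K_{L_-})+c/L. \tag{15}$$

In particular, $r_x\le c\log L$ on $K_{L_+}$.

The second estimate is an integral version of the usual packing argument for nearest neighbor balls (see [1]). If $\|z-x\|\le r_x/2$, then $r_z\ge r_x/2$. So $x$ belongs to $B(z,r_z)$, a set of probability $w$. Integrating over pairs with $\|z-x\|\le\min(r_x,\delta)/2$ gives, for measurable $E$ and $\delta>0$,

$$\int_Ep(x)\min(r_x,\delta)^ndx\le c\,w\,\lambda(E+B(0,\delta/2)). \tag{16}$$

Take $\delta=\epsilon\rho$, so that $B(0,\delta)\subset\epsilon K$. For large $L$,

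$$S+B(0,\delta/2)\subset(1+3\epsilon)K\setminus(1-2\epsilon)K.$$

By (16), the points of $S$ with $r_x\le2\delta$ contribute at most $c\epsilon w\lambda(K)$.

Let $S'=\{x\in S:r_x>2\delta\}$ and $K'=K_{L_-}+B(0,\delta/2)$. For large $L$, (15) shows that $S'$ lies at distance greater than $\delta$ from $K_{L_-}$. Consequently

$$S'+B(0,\delta/2)\subset(1+\eta)K'\setminus K'.$$

The last set has volume at most $c\eta\lambda(K)$, since $K'\subset2K$. By (16) and $r_x\le c\log L$, the contribution of $S'$ is at most

$$c(\delta^{-1}\log L)^n\,\eta\,w\lambda(K)=o(w\lambda(K)).$$

Add the three regions and let $\epsilon\to0$ after $w\to0$. □

## 11 Proof of Theorem 5

Constants may now depend on $k$ and on the order of the expansion. Put $\delta=R^{-2}$ and write $\|x\|=R+s/R$. The definition of $R$ gives the exact identities

$$Mp(x)=R^ne^{-s-\delta s^2/2},\qquad M\omega_x(t/R)=\Lambda(\delta,s,t).$$

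By Lemma 1 and polar coordinates,

$$\frac{M\,E[d_{1,k}^\alpha]}{nV_nR^{2n-2-\alpha}}=\alpha\int_{-R^2}^\infty\int_0^\infty t^{\alpha-1}(1+\delta s)^{n-1}e^{-s-\delta s^2/2}\,P\big(MW>\Lambda(\delta,s,t)\big)\,dt\,ds. \tag{17}$$

Call a term negligible if it is $O(R^{-i})$ for every $i$. Let $s_0=\log^2R$, and consider the rectangle $|s|\le s_0$, $0<t\le3s_0$.

*1. The complement of the rectangle is negligible.* For $s<-s_0$, the event $W>w_0$ can be discarded by (9). The Gaussian is in class A, so (P3) gives $r_x(w)\le c(w/p(x))^{1/n}$ for $w\le w_0$. What remains of the inner integral is therefore at most

$$ce^{(a-1)(s+\delta s^2/2)}\le ce^{(a-1)s/2}.$$

Its integral over $s<-s_0$ is negligible because $a>1$.

By (8), $E[d_{1,k}^{2\alpha}\mid X_1=x]\le c(1+\|x\|)^{2\alpha}$. For $s>s_0$, the inner integral is thus at most $c(R^2+s)^{\alpha+n}e^{-s}$, whose integral is also negligible.

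For $|s|\le s_0$, the ball $B(se_1,3s_0)$ contains $B(-(2s_0-1)e_1,1)$. Hence $\Lambda(\delta,s,3s_0)\ge ce^{2s_0}$. Since $E[(MW)^2]$ is bounded,

$$P(Rd_{1,k}>3s_0\mid X_1=x)\le ce^{-4s_0}.$$

By the Cauchy–Schwarz inequality, the range $t>3s_0$ contributes at most $cs_0R^{2\alpha}e^{-s_0}$.

*2. Expansion on the rectangle.* Here $\Lambda\le e^{5s_0}=M^{o(1)}$ for large $M$. The probability in (17) is the probability that a binomial variable with parameters $M-1$ and $\Lambda/M$ is less than $k$. By the Poisson approximation, it equals $Q(\Lambda)+O((1+\Lambda^2)/M)$. Up to a negligible error, the integrand may therefore be replaced by $t^{\alpha-1}F(\delta,s,t)$.

We have $\Lambda(0,s,t)=e^{-s}f(t)$. On the rectangle, for $0\le\delta'\le\delta$,

$$\Lambda(\delta',s,t)\ge\tfrac12e^{-s}f(t),\qquad|\partial_\delta^i\Lambda(\delta',s,t)|\le(|s|+t)^{2i}\Lambda(\delta',s,t).$$

Also $v^i|Q^{(i)}(v)|\le c_ie^{-v/2}$. The chain rule gives

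$$|\partial_\delta^iF(\delta',s,t)|\le c_i(1+|s|+t)^{2i}e^{-s}\exp\big(-e^{-s}f(t)/4\big). \tag{18}$$

For $\delta'=0$, this bound is valid for all $s\in\mathbb R$ and $t>0$.

For small $\epsilon>0$, the function

$$t^{\alpha-1}e^{\epsilon(|s|+t)}e^{-s}\exp\big(-e^{-s}f(t)/4\big)$$

is integrable over $\mathbb R\times(0,\infty)$. Indeed, the substitution $y=e^{-s}f(t)$ bounds its integral by

$$\int_0^\infty e^{-y/4}\max(y,1/y)^\epsilon dy\ \int_0^\infty\frac{t^{\alpha-1}e^{\epsilon t}\max(f(t),1/f(t))^\epsilon}{f(t)}\,dt.$$

This is finite when $\epsilon<1/4$ and $n(1+\epsilon)<\alpha$, because $f(t)\sim V_nt^n$ at zero and $f(t)\ge ce^{t/2}$ for $t\ge1$.

Taylor's formula in $\delta$, together with (18), now has an integrated remainder $O(\delta^j)$. The coefficient integrals converge absolutely, and extending them beyond the rectangle costs only $O(e^{-\epsilon s_0/2})$. This proves the expansion. The same substitution and $\int_0^\infty Q(y)\,dy=k$ give $\kappa_0=kI$.

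Finally, $R^2=2\log M-n\log\log M+O(1)$. Inserting this into $R^{2n-2-\alpha}$ and taking $j=1$ gives the stated rate. □
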